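\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{On the minimal state dimension of the bounded dynamics of a linear control system}
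\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear control system on a connected Lie group, with compact central subgroup $G^0$ and with the identity in the interior of a control set. Ayala and Da Silva proved that the control flow on its bounded orbits is conjugate to that of a system on $G^0$, provided the product $G^+G^-$ of the unstable and stable subgroups is a subgroup. Without this proviso, we determine the worst-case number of state variables that a control-affine system needs in order to reproduce this flow up to topological equivalence. It is $\dim G^0$ if $G^0$ is semisimple, and $\dim G^0+\min\{\dim G^+,\dim G^-\}$ otherwise. For every even $n\geq2$ we also construct an open set of one-input systems, with $G^0$ a circle and $\dim G^\pm=n$, that need at least $n$ state variables.
\end{abstract}

\section{Introduction}

A control-affine system on a smooth manifold $M$ is a family of differential equations
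\[
\dot x(t)=f_0(x(t))+\sum_{j=1}^m u_j(t)f_j(x(t)),\tag{$\Sigma_M$}
\]
where $f_0,\dots,f_m$ are smooth vector fields and $u$ runs over the set $\UC$ of measurable functions from $\R$ to a compact convex set $\Omega\subset\R^m$. Shifting the control while following the solution defines a flow on $\UC\times M$, the control flow. Through it, questions on controllability become questions of topological dynamics \cite{CK}.

For a linear control system on a connected Lie group $G$, the drift generates a flow of automorphisms and the control vectors are right-invariant. The drift determines an unstable, a central and a stable subgroup, $G^+$, $G^0$ and $G^-$. Compactness of $G^0$ governs the boundedness of control sets and of chain control sets (see \cite{ADZ,ADper,DSchain,DSopen}). Suppose that $G^0$ is compact and that the identity lies in the interior of a control set. Ayala and Da Silva \cite{AD} proved that the pairs $(u,g)$ with bounded orbit then form a copy of $\UC\times G^0$. They also proved that, if $G^+G^-$ is a subgroup, the control flow on this set is conjugate to the control flow of a linear control system on $G^0$. So in that case all the hyperbolic variables can be discarded. The same happens in Kawan's theorem on uniformly hyperbolic chain control sets \cite{Ka}.

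This paper determines how much of that reduction survives when $G^+G^-$ is not a subgroup. Let $\delta$ be the least dimension of a manifold carrying a control-affine system that reproduces the flow on the bounded orbits up to topological equivalence (Definition \ref{model}). The competing system may be nonlinear and may have any number of inputs. The equivalence may change time and mix states with controls. Under the two hypotheses above we prove that
\begin{equation}\label{bound}
\delta\leq
\begin{cases}
\dim G^0 & \text{if $G^0$ is semisimple},\\
\dim G^0+\min\{\dim G^+,\dim G^-\} & \text{otherwise}.
\end{cases}
\end{equation}
Our first main result is that equality is attained for every compact connected group $G^0$ and all values of $\dim G^\pm$ (Theorem \ref{sharp}). These examples use a number of inputs that grows with the dimension. Our second main result is that one input is almost enough. For every even $n\geq 2$ there are a group and a drift, with $G^0$ a circle and $\dim G^\pm=n$, for which an open set of one-input systems has $\delta\geq n$ (Theorem \ref{one}). With the same group, drift and control range, another open set has $\delta=1$.

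Topological conjugacy has been studied for the drifts of linear systems \cite{DSS} and, as a conjugacy of skew products, for control flows \cite{CS}. Minimal state spaces for a given input-output map are the subject of realization theory \cite{Su}. In our problem there is no output, and the projection onto $\UC$ need not be preserved, so the state dimension has to be read from the orbits of an infinite-dimensional flow. We know of no earlier lower bound of this kind. For many inputs we use the cohomology of the set of equilibria. For one input we use the fact that two periodic trajectories through the same state can be concatenated, together with an argument of Borsuk--Ulam type.

Section 2 recalls the facts we need on linear control systems and proves the two obstructions just mentioned. Section 3 contains the bound (\ref{bound}), the examples, and their consequences for the theorem of \cite{AD}.

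\subsection*{Notations}
Manifolds are smooth, and Lie groups are real and finite dimensional. The identity element is $e$, and the trivial group counts as semisimple. We write $\T=\R/\Z$, and $\Delta_N$ for the diagonal of $N\times N$. By $H^*$ we mean \v{C}ech cohomology with coefficients in $\Z_2$. A solution is bounded if its image over the whole real line is relatively compact.

\section{Preliminaries}

We first define the dimension to be estimated and recall the results of \cite{AD}. The last subsection, which does not involve Lie groups, provides the tools for the lower bounds.

\subsection{Control flows and their models}

With the weak$^*$ topology of $L^\infty(\R,\R^m)$, the set $\UC$ is convex, compact and metrizable. Write $\theta_tu=u(\cdot+t)$, and let $t\mapsto\phi_{t,u}(x)$ be the solution of $\Sigma_M$ starting at $x$. The \textbf{lift} of $Q\subset M$ is
\[
L(Q):=\{(u,x)\in\UC\times M:\ \phi_{t,u}(x)\text{ is defined and lies in $Q$ for all }t\in\R\}.
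\]
The \textbf{control flow} $(t,u,x)\mapsto(\theta_tu,\phi_{t,u}(x))$ is a continuous flow on $L(Q)$ (see \cite[Chapter 4]{CK}).

A \textbf{topological equivalence} between two flows is a homeomorphism that maps orbits onto orbits and preserves the direction of time. It is a \textbf{conjugacy} if it also preserves the time parameter.

\begin{definition}\label{model}
Let $\Phi$ be a flow on a compact metric space. A \textbf{model of dimension $d$} for $\Phi$ consists of a control-affine system on a $d$-dimensional manifold $M$ and a set $Q\subset M$, such that the control flow on $L(Q)$ is topologically equivalent to $\Phi$. The number of inputs and the compact convex control range are arbitrary. We denote by $\delta(\Phi)$ the infimum of the dimensions of all models.
\end{definition}

\subsection{Linear control systems}

Let $G$ be a connected Lie group, and $\fg$ its Lie algebra of right-invariant vector fields. A \textbf{linear control system (LCS)} is a system
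\[
\dot g(t)=\XC(g(t))+\sum_{j=1}^m u_j(t)Y^j(g(t)),\tag{$\Sigma_G$}
\]
with $Y^j\in\fg$ and $0\in\inner\Omega$, in which the flow $\varphi_t$ of $\XC$ consists of automorphisms. Its solutions satisfy
\begin{equation}\label{translate}
\phi_{t,u}(gh)=\phi_{t,u}(g)\varphi_t(h).
\end{equation}
We write $\AC(e)$ for the set reachable from $e$, and $\CC$ for the control set containing $e$, that is, the maximal set of approximate controllability through $e$.

There is a derivation $\DC$ with $(d\varphi_t)_e=\rme^{t\DC}$. Its eigenvalues with positive, zero and negative real part define subalgebras $\fg^+$, $\fg^0$, $\fg^-$. The corresponding connected subgroups $G^+$, $G^0$, $G^-$ are closed and $\varphi$-invariant. Put $G^{+,-}=G^+G^-$. The following facts can be found in \cite[Section 2]{AD} and \cite[Section 2.2]{DSopen}.

\begin{proposition}\label{known}
Assume that $G^0$ is compact.
\begin{enumerate}
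\item The maps $\exp:\fg^\pm\to G^\pm$ and the multiplication maps $G^0\times G^\mp\times G^\pm\to G$ are diffeomorphisms.
\item The nilradical of $G$ contains $G^{+,-}$ and meets $G^0$ in a connected normal subgroup.
\item If $\AC(e)$ is open, then $e\in\inner\CC$ and $\CC$ is bounded.
\end{enumerate}
\end{proposition}

We work under the standing hypothesis of \cite{AD}:
\[
G^0\text{ is compact}\quad\text{and}\quad e\in\inner\CC.\tag{H}
\]

\begin{theorem}[Ayala and Da Silva {\cite[Section 3]{AD}}]\label{source}
Let $\Sigma_G$ satisfy {\rm(H)}.
\begin{enumerate}
\item $L(\overline\CC)$ is the set of all pairs $(u,g)$ with bounded solution. There is a homeomorphism $\UC\times G^0\to L(\overline\CC)$ that preserves the first coordinate.
\item If $G^{+,-}$ is a subgroup, the control flow on $L(\overline\CC)$ is conjugate to the control flow of an LCS on $G^0$.
\end{enumerate}
\end{theorem}

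For a system satisfying (H), we write $\delta(\Sigma_G)$ for the value of $\delta$ at the control flow on $L(\overline\CC)$.

\subsection{Some topological results}

In this subsection $\Phi$ is a flow on a compact metric space $L$, and $\Fix$ is its set of fixed points. The first obstruction comes from the position of $\Fix$ in $L$.

\begin{proposition}\label{equilibria}
If $\Phi$ has a model of dimension $d$, then $H^k(\Fix)=0$ for $k>d$, and the restriction $H^k(L)\to H^k(\Fix)$ is onto for $k\geq d$.
\end{proposition}

\begin{proof}
A topological equivalence preserves fixed points, so we may assume that $L=L(Q)$. Let $\pr:L\to M$ be the projection. A fixed point is a pair $(v,x)$ with $x\in Q$, $v$ constant and $f_0(x)+\sum v_jf_j(x)=0$. Hence the fibers of $\pr:\Fix\to\pr(\Fix)$ are compact and convex.

By the Vietoris--Begle theorem, a continuous surjection between compact metric spaces with acyclic fibers induces an isomorphism in \v{C}ech cohomology \cite[Section 6.9]{Sp}. Thus $\pr^*:H^*(\pr(\Fix))\to H^*(\Fix)$ is an isomorphism.

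Compact pairs in $M$ have no cohomology in degrees above $d$, which gives the first assertion. For $k\geq d$ it also gives $H^{k+1}(\pr(L),\pr(\Fix))=0$. Therefore the composition
\[
H^k(\pr(L))\longrightarrow H^k(\pr(\Fix))\longrightarrow H^k(\Fix)
\]
is onto. This map factors through $H^k(L)$.
\end{proof}

The second obstruction needs two lemmas. The first one is standard. We include its proof because our flows have fixed points.

\begin{lemma}\label{time}
Let $h$ be a topological equivalence from $\Phi$ to a flow $\Psi$. There is a continuous function $\sigma_h:\R\times(L\setminus\Fix)\to\R$ such that
\[
\sigma_h(0,\xi)=0\qquad\text{and}\qquad h(\Phi_t\xi)=\Psi_{\sigma_h(t,\xi)}h(\xi).
\]
Each $\sigma_h(\cdot,\xi)$ is an increasing homeomorphism of $\R$, with inverse $\sigma_{h^{-1}}(\cdot,h(\xi))$.
\end{lemma}

\begin{proof}
By the Whitney--Bebutov theorem \cite[Chapter V]{NS}, every nonfixed point of $\Psi$ has a neighborhood of the form $S\times[-\varepsilon,\varepsilon]$ in which $\Psi$ translates the second coordinate. An orbit meets $S\times\{0\}$ in a countable set. So a path that lies in one orbit and in one such box has constant first coordinate.

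Given $\xi_0\notin\Fix$ and a compact time interval containing $0$, cut the path $t\mapsto h(\Phi_t\xi_0)$ into finitely many pieces, each in the interior of a box. The same subdivision works for $\xi$ near $\xi_0$. Adding the increments of the second coordinates defines $\sigma_h$ locally, as a continuous function of $(t,\xi)$.

Two continuous choices of $\sigma_h(\cdot,\xi)$ agree at $0$, and their difference takes values in the discrete stabilizer of $h(\xi)$. Hence they coincide, and the local definitions patch together. The same uniqueness shows that $\sigma_h(\cdot,\xi)$ and $\sigma_{h^{-1}}(\cdot,h(\xi))$ are mutually inverse. They are increasing because $h$ preserves the direction of time.
\end{proof}

Aumann \cite{Au} proved that a sphere admits no continuous symmetric mean. The next lemma is a fiberwise statement of the same kind. It is close in spirit to a theorem of Akopyan, Karasev and Volovikov on symmetric choices of paths between points of a fiber \cite[Theorem 2.3]{AKV}. Its last step is the observation of Conner and Floyd \cite{CF} that a smooth involution of a closed manifold of positive dimension cannot have exactly one fixed point.

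\begin{lemma}\label{mean}
Let $f:N\to M$ be a continuous map from a nonempty closed manifold to a manifold, and let $R=\{(a,b)\in N\times N:f(a)=f(b)\}$. Let $R_0\supset\Delta_N$ be a symmetric subset of $R$ that is open and closed in $R$. If there is a continuous map $\mu_0:R_0\to N$ with
\[
\mu_0(a,b)=\mu_0(b,a)\qquad\text{and}\qquad\mu_0(a,a)=a,
\]
then $\dim M\geq\dim N$.
\end{lemma}

\begin{proof}
Suppose that $k:=\dim N-\dim M>0$. We first replace the data by smooth ones.

Embed $N$ in a Euclidean space, and let $\varrho:N'\to N$ be a smooth retraction of an open neighborhood of $N$. The function $\mu_0(a,b)-\frac12(a+b)$ on the compact set $R_0$ is symmetric and vanishes on $\Delta_N$. By Tietze's theorem and smoothing, it is a uniform limit of restrictions of smooth symmetric functions on $N\times N$ that vanish near $\Delta_N$. Choose such a function $\nu$ with
\[
\tfrac12(a+b)+\nu(a,b)\in N'\qquad\text{for all }(a,b)\in R_0.
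\]
Choose a symmetric open set $O\supset R_0$ in $N\times N$ such that this inclusion holds on $\overline O$ and $\overline O\cap R=R_0$. Then $f(a)\neq f(b)$ on the compact set $\partial O$. Let $\tilde f$ be a smooth approximation of $f$ with the same property. After a small perturbation in one chart, $\tilde f$ is a submersion at some point $o\in N$.

Define $F:O\to N\times M\times M$ by
\[
F(a,b)=\Big(\varrho\big(\tfrac12(a+b)+\nu(a,b)\big),\ \tilde f(a),\ \tilde f(b)\Big),
\]
and put $Y=\{o\}\times\Delta_M$. The map $F$ is equivariant for the involutions that exchange $a$ with $b$ and the two factors $M$. The set $F^{-1}(Y)$ is compact and meets $\Delta_N$ only at $(o,o)$. At that point, the derivative of $F$ normal to $Y$ is
\[
(v,v')\longmapsto\big(\tfrac12(v+v'),\ (d\tilde f)_o(v-v')\big),
\]
which is onto. Hence the points where $F$ is not transverse to $Y$ form a compact subset of $O\setminus\Delta_N$.

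On $O\setminus\Delta_N$ the involution is free, so equivariant maps are the sections of a fiber bundle over the quotient manifold. By the transversality theorem for sections, an equivariant perturbation with compact support in $O\setminus\Delta_N$ makes $F$ transverse to $Y$. Then $S=F^{-1}(Y)$ is a closed manifold of dimension $k$, with a smooth involution whose only fixed point is $(o,o)$.

Remove from $S$ a small invariant open ball around this point and divide by the involution. We obtain a compact manifold with boundary $\R P^{k-1}$, over which the double cover $S^{k-1}\to\R P^{k-1}$ extends. If $w_1$ is the class of the extended cover, then $w_1^{k-1}$ vanishes on the fundamental class of the boundary. But its value on $[\R P^{k-1}]$ is $1$. This contradiction proves the lemma.
\end{proof}

Consider now the space of periodic points with a marked half period,
\[
P:=\{(\xi,T)\in L\times(0,\infty):\ \Phi_{2T}\xi=\xi\},
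\]
with the involution $J(\xi,T)=(\Phi_T\xi,T)$.

\begin{proposition}\label{loops}
Let $N$ be a nonempty closed manifold, let $T_0>0$, and let $\iota:N\to L\setminus\Fix$ be continuous with $\Phi_{T_0}\circ\iota=\iota$. Suppose that there are a $J$-invariant open and closed set $P_0\subset P$ and a continuous map $\mu:P_0\to N$ such that $\mu\circ J=\mu$ and
\[
(\iota(a),T_0)\in P_0,\qquad\mu(\iota(a),T_0)=a\qquad\text{for all }a\in N.
\]
Then $\delta(\Phi)\geq\dim N$.
\end{proposition}

\begin{proof}
Let $h:L\to L(Q)$ be an equivalence with a model on $M$, whose control flow we call $\Psi$. Write
\[
h(\iota(a))=(v_a,f(a))\qquad\text{and}\qquad s_a=\sigma_h(T_0,\iota(a))>0.
\]
These depend continuously on $a$, and $(v_a,f(a))$ is fixed by $\Psi_{s_a}$. Let $R$ be the set associated with $f$ in Lemma \ref{mean}.

For $(a,b)\in R$, let $v_{ab}$ be the control of period $s_a+s_b$ that equals $v_a$ on $[0,s_a)$ and $v_b(\cdot-s_a)$ on $[s_a,s_a+s_b)$. Its solution starting at $f(a)=f(b)$ runs alternately through two loops contained in $Q$. Thus $\xi_{ab}:=(v_{ab},f(a))$ belongs to $L(Q)$, and
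\[
\Psi_{s_a}\xi_{ab}=\xi_{ba},\qquad\xi_{aa}=h(\iota(a)).
\]
The point $\xi_{ab}$ is not fixed, since otherwise $(v_a,f(a))$ would be fixed.

It also depends continuously on $(a,b)$. Indeed, the integral of $v_{ab}$ against a compactly supported $L^1$ function is a finite sum of integrals of $v_a$ and $v_b$ against translates and truncations of that function. These vary continuously in $L^1$ with $s_a$ and $s_b$.

We now return to $L$. Put $\eta_{ab}=h^{-1}(\xi_{ab})$ and $t_{ab}=\sigma_{h^{-1}}(s_a,\xi_{ab})>0$. By Lemma \ref{time} they are continuous on $R$, and
\[
\Phi_{t_{ab}}\eta_{ab}=\eta_{ba},\qquad\eta_{aa}=\iota(a),\qquad t_{aa}=T_0.
\]
The times $t_{ab}$ and $t_{ba}$ may differ, so we move the base point. Define
\[
\Gamma(a,b):=\Big(\Phi_{(t_{ab}-t_{ba})/4}\,\eta_{ab},\ \frac{t_{ab}+t_{ba}}2\Big).
\]
The identity
\[
\frac{t_{ab}-t_{ba}}4+\frac{t_{ab}+t_{ba}}2=\frac{t_{ba}-t_{ab}}4+t_{ab}
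\]
shows that $\Gamma(a,b)\in P$ and $J\Gamma(a,b)=\Gamma(b,a)$. Moreover, $\Gamma(a,a)=(\iota(a),T_0)$. Hence $R_0=\Gamma^{-1}(P_0)$ and $\mu_0=\mu\circ\Gamma$ satisfy the hypotheses of Lemma \ref{mean}, and $\dim M\geq\dim N$.
\end{proof}

\section{The main results and their consequences}

For a compact connected Lie group $K$ and integers $p,q\geq0$, put
\[
d(K,p,q):=
\begin{cases}
\dim K&\text{if $K$ is semisimple},\\
\dim K+\min\{p,q\}&\text{otherwise}.
\end{cases}
\]

\subsection{The optimal bound}

We begin by showing that one of the two hyperbolic subgroups can always be discarded. Projecting an LCS onto $G/G^+$ is a familiar device (see for instance \cite{DSsolv}).

\begin{proposition}\label{upper}
If $\Sigma_G$ satisfies {\rm(H)}, the control flow on $L(\overline\CC)$ is conjugate to the control flow on the lift of a compact set for the induced system on $G/G^+$, and likewise on $G/G^-$. Moreover,
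\[
\delta(\Sigma_G)\leq d(G^0,\dim G^-,\dim G^+).
\]
\end{proposition}

\begin{proof}
Since $G^+$ is closed and $\varphi$-invariant, $\Sigma_G$ projects under $\pi:G\to G/G^+$ to a control-affine system. The map $(u,g)\mapsto(u,\pi(g))$ from $L(\overline\CC)$ to $L(\pi(\overline\CC))$ is continuous and commutes with the flows. By compactness, it is a conjugacy as soon as it is bijective.

Fix $u\in\UC$. By Theorem \ref{source}, some $g_u\in G$ has a bounded solution. Write an arbitrary point as $g=g_ug^0g^-g^+$, with $g^0\in G^0$ and $g^\pm\in G^\pm$. By (\ref{translate}),
\[
\phi_{t,u}(g)=\big[\phi_{t,u}(g_u)\varphi_t(g^0)\big]\,\varphi_t(g^-)\,\varphi_t(g^+),
\]
and the factor in brackets stays in a compact set. By Proposition \ref{known}(1), the $\varphi$-orbit of a nontrivial element of $G^\pm$ is unbounded. The same statement then shows that the solution is bounded if and only if $g^-=g^+=e$, and that its projection is bounded if and only if $g^-=e$. So each bounded solution in $G/G^+$ is the projection of exactly one bounded solution in $G$. This proves bijectivity. The argument for $G/G^-$ is symmetric.

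It remains to consider a semisimple $G^0$. The nilradical of $G$ meets $G^0$ in a connected, nilpotent, normal subgroup, which must be trivial. As $G=G^{+,-}G^0$, Proposition \ref{known}(2) shows that $G^{+,-}$ is the nilradical. Theorem \ref{source}(2) then gives $\delta(\Sigma_G)\leq\dim G^0$.
\end{proof}

All our examples belong to the following family. Let $K$ be a compact connected Lie group, and let $Z$ be a central element of its Lie algebra $\fk$. Let $A_-$ and $A_+$ be linear maps of $\R^p$ and $\R^q$ whose eigenvalues have, respectively, negative and positive real parts. Let $\beta:\R^q\times\R^p\to\R$ be bilinear, with $\beta(\rme^{tA_+}y,\rme^{tA_-}x)=\beta(y,x)$. On $G=\R^p\times\R^q\times K$ define
\begin{align*}
(x,y,z)(x',y',z')&=\big(x+x',\ y+y',\ zz'\exp(\beta(y,x')Z)\big),\\
\varphi_t(x,y,z)&=(\rme^{tA_-}x,\ \rme^{tA_+}y,\ z).
\end{align*}
Then $G$ is a Lie group and $\varphi_t$ is a flow of automorphisms. The three factors of $G$ are $G^-$, $G^+$ and $G^0$. A choice of $m$ control vectors is a linear map $(B,C,W):\R^m\to\R^p\times\R^q\times\fk$, and the corresponding LCS is
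\begin{equation}\label{family}
\dot x=A_-x+Bu,\qquad\dot y=A_+y+Cu,\qquad\dot z=\big(Wu+\beta(Cu,x)Z\big)z.
\end{equation}
For each $u\in\UC$, the first two equations have unique bounded solutions $x_u$ and $y_u$. They depend continuously on $u$, uniformly on compact time intervals.

\begin{lemma}\label{hyp}
Suppose that $(A_-,B)$ and $(A_+,C)$ satisfy the Kalman rank condition, and that $W(\R^m)+\beta(\R^q,\R^p)Z=\fk$. Then {\rm(\ref{family})} satisfies {\rm(H)}, and $(u,z)\mapsto(u,(x_u(0),y_u(0),z))$ is a homeomorphism from $\UC\times K$ onto $L(\overline\CC)$.
\end{lemma}

\begin{proof}
The spectra of $\DC$ on $\fg^-$, $\fg^+$ and $\fk$ are disjoint. So the smallest $\DC$-invariant subspace containing the control vectors is $\fg^-\oplus\fg^+\oplus W(\R^m)$. Since $[\fg^+,\fg^-]=\beta(\R^q,\R^p)Z$, this subspace generates $\fg$. Thus the Lie algebra rank condition holds, and by Krener's theorem $\inner\AC(e)$ has points arbitrarily close to $e$.

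The linear system for $(x,y)$ satisfies the Kalman condition, so a neighborhood of its origin can be steered to the origin with controls in $\Omega$. As $\inner\AC(e)$ is positively invariant, the set $S=K\cap\inner\AC(e)$ is nonempty. It is open in $K$. It is also a semigroup, by (\ref{translate}) and because $\varphi_t$ fixes $K$ pointwise.

Take $z\in S$. By compactness there is $i\geq2$ with $z^{-i}$ so close to $e$ that $z^{1-i}\in S$. Then $e=z^{i-1}z^{1-i}\in S$. By positive invariance $\AC(e)$ is open, and (H) follows from Proposition \ref{known}(3). The last assertion follows from Theorem \ref{source}(1).
\end{proof}

Our first main result shows that Proposition \ref{upper} is optimal in every case.

\begin{theorem}\label{sharp}
Let $K$ be a compact connected Lie group and let $p,q\geq0$. Among the LCSs that satisfy {\rm(H)} and have $G^0\cong K$, $\dim G^-=p$ and $\dim G^+=q$, the largest value of $\delta(\Sigma_G)$ is $d(K,p,q)$.

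Suppose moreover that $K$ is not semisimple and that $n=\min\{p,q\}\geq1$, and put $m=\dim K+n-1$. Then there are a group and a drift such that, for every control range $\Omega\subset\R^m$, this value is attained on a nonempty open set of control vectors $(Y^1,\dots,Y^m)\in\fg^m$.
\end{theorem}

\begin{proof}
By Proposition \ref{upper}, only the lower bounds remain. We use (\ref{family}) with
\[
A_-=-\diag(1,\dots,p),\qquad A_+=\diag(1,\dots,q),\qquad\beta(y,x)=\sum_{i=1}^ny_ix_i,
\]
where $n=\min\{p,q\}$. The Kalman conditions say that no row of $B$ or $C$ vanishes. In the coordinates of Lemma \ref{hyp}, the set of fixed points is
\begin{equation}\label{fix}
\Fix=\{u\in\Omega:\ Wu-\beta(Cu,A_-^{-1}Bu)Z=0\}\times K.
\end{equation}

Suppose first that $K$ is semisimple or that $n=0$. Take $Z=0$, a surjective $W$, and any $B$ and $C$ with nonzero rows. Then $\Fix=(\Omega\cap\ker W)\times K$ has nonzero cohomology in degree $\dim K$. Proposition \ref{equilibria} gives $\delta(\Sigma_G)\geq\dim K$.

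In the remaining case, choose a basis $Z,Z_1,\dots,Z_{m-n}$ of $\fk$ with $Z$ central. If $W(\R^m)+\R Z=\fk$, then $V=W^{-1}(\R Z)$ has dimension $n$ and depends continuously on $W$. On $V$ we have $Wu=\ell(u)Z$ for a linear form $\ell$. Consider the triples $(B,C,W)$ with the following properties:
\begin{itemize}
\item[(a)] no row of $B$ or $C$ vanishes, and $W(\R^m)+\R Z=\fk$;
\item[(b)] $\ell\neq0$, and the quadratic form $\rho(u)=-\beta(Cu,A_-^{-1}Bu)$ is positive definite on $V$;
\item[(c)] the ellipsoid $\{u\in V:\ell(u)+\rho(u)=0\}$ lies in $\inner\Omega$.
\end{itemize}
They form an open set. To see that it is nonempty, let the $i$th coordinates of $Bu$ and $Cu$ be $u_i$ for $i\leq n$ and $u_1$ for $i>n$, and let
\[
Wu=\varepsilon u_1Z+\sum_{i=1}^{m-n}u_{n+i}Z_i.
\]
Then $V=\R^n\times\{0\}$, and the ellipsoid is given by $\varepsilon u_1+\sum_{i\leq n}u_i^2/i=0$. It lies in $\inner\Omega$ for small $\varepsilon>0$.

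For any triple in this open set, Lemma \ref{hyp} applies, and (\ref{fix}) gives $\Fix\cong S^{n-1}\times K$. On the other hand, $L(\overline\CC)\cong\UC\times K$ has the homotopy type of $K$. In degree $k=\dim K+n-1$,
\[
\big(\dim H^k(L(\overline\CC)),\ \dim H^k(\Fix)\big)=
\begin{cases}(0,1)&\text{if }n\geq2,\\(1,2)&\text{if }n=1.\end{cases}
\]
So the restriction map is not onto. By Proposition \ref{equilibria}, every model has dimension at least $k+1=d(K,p,q)$.
\end{proof}

\subsection{Systems with one input}

The set (\ref{fix}) has dimension at most $m+\dim K$, so equilibria cannot give large bounds when $m$ and $K$ are fixed. We use instead periodic orbits in resonance with the drift.

Let $n=2j\geq2$ and $\gamma>0$. In the family above, take $K=\T$, $Z=1$ and $\R^p=\R^q=\C^j$, with
\[
A_\pm=\diag(\pm\gamma+\rmi l)_{l=1,\dots,j},\qquad\beta(y,x)=\operatorname{Re}\sum_{l=1}^j\overline{y_l}\,x_l.
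\]
The group $G$ is the Heisenberg group of dimension $2n+1$ modulo a lattice of its center. A control vector is a triple $(b,c,w)\in\C^j\times\C^j\times\R$, and it defines the one-input system
\begin{equation}\label{single}
\dot x=A_-x+bu,\qquad\dot y=A_+y+cu,\qquad\dot z=u\,(w+\beta(c,x)).
\end{equation}
We always assume that all coordinates of $b$ and $c$ are nonzero. As real maps, $A_-$ and $A_+$ have simple eigenvalues, so Lemma \ref{hyp} applies. The control flow on $L(\overline\CC)\cong\UC\times\T$ is
\[
\Phi_t(u,z)=(\theta_tu,\ z+\alpha(u,t)),\qquad\alpha(u,t):=\int_0^tu(s)\big(w+\beta(c,x_u(s))\big)\,ds.
\]
The function $\alpha:\UC\times\R\to\R$ is continuous.

\begin{lemma}\label{parseval}
Let $u\in\UC$ have period $2T$, and let $\hat u_k=\frac1{2T}\int_0^{2T}u(t)\rme^{-\rmi\pi kt/T}dt$. Then
\[
\alpha(u,2T)=2T\Big(w\hat u_0+\sum_{k\in\Z}r(\pi k/T)\,|\hat u_k|^2\Big),
\]
where $r$ is the even function
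\[
r(\omega)=\frac12\operatorname{Re}\sum_{l=1}^j\overline{c_l}\,b_l\left(\frac1{\gamma+\rmi(\omega-l)}+\frac1{\gamma-\rmi(\omega+l)}\right).
\]
\end{lemma}

\begin{proof}
The solution $x_u$ has period $2T$. The $k$th Fourier coefficient of its $l$th coordinate is $b_l\hat u_k/(\gamma+\rmi(\pi k/T-l))$. Apply Parseval's identity and average the terms of index $k$ and $-k$, using $|\hat u_{-k}|=|\hat u_k|$.
\end{proof}

For small $\gamma$, the function $r$ can be made large at $\pm1,\dots,\pm j$ and small away from these points. This isolates a family of periodic orbits, and also its double cover, and leads to our second main result. The splitting into even and odd Fourier modes below is the one behind Bott's formula for the index of a doubled closed geodesic \cite{Bo}.

\begin{theorem}\label{one}
Let $n\geq2$ be even, and let $\Omega$ be a compact interval with $0\in\inner\Omega$. For every sufficiently small $\gamma>0$, there is a neighborhood of the control vector $b=c=(1,\dots,1)$, $w=0$, on which the system {\rm(\ref{single})} satisfies {\rm(H)} and
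\[
n\leq\delta(\Sigma_G)\leq n+1.
\]
\end{theorem}

\begin{proof}
Lemma \ref{hyp} gives (H), and Proposition \ref{upper} gives the upper bound. For the lower bound we apply Proposition \ref{loops} with $T_0=2\pi$ and $N=S^{n-1}\times\T$, where $S^{n-1}$ is the unit sphere of $\C^j$.

\medskip
\emph{Choice of the parameters.} Let $I\subset(0,7)$ be a compact interval that has $2\pi$ in its interior and contains no other number $\pi k/l$ with $k\in\Z$ and $1\leq l\leq j$. Put $E=\{\pm2,\pm4,\dots,\pm2j\}$ and
\[
\Lambda=\{\pi k/T:\ T\in I,\ k\in\Z\setminus E\}\ \cup\ \{\pi k/T:\ T\in\partial I,\ k\in\Z\}.
\]
This set is closed, and by the choice of $I$ it does not meet $\{\pm1,\dots,\pm j\}$. Let $\eta>0$ be the distance between the two sets. With $\kappa=\max_{u\in\Omega}|u|$, choose $\varepsilon>0$ and $r_*>0$ such that
\[
14\,\varepsilon\,(\kappa+\kappa^2)<2\qquad\text{and}\qquad\pm\sqrt{j/(\pi r_*)}\in\Omega.
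\]
None of these choices depends on $\gamma$. We require that
\begin{equation}\label{open}
|w|<\varepsilon,\qquad\sup_\Lambda r<\varepsilon,\qquad r(l)>r_*\quad\text{for }l=1,\dots,j.
\end{equation}
For $b=c=(1,\dots,1)$ we have
\[
r(\omega)=\frac12\sum_{l=1}^j\left(\frac\gamma{\gamma^2+(\omega-l)^2}+\frac\gamma{\gamma^2+(\omega+l)^2}\right).
\]
Hence $\sup_\Lambda r\leq j\gamma/\eta^2$ and $r(l)\geq1/(2\gamma)$, so (\ref{open}) holds at the given control vector for all small $\gamma$. For fixed $\gamma$, the function $r$ depends continuously on $(b,c)$ in the uniform norm. Thus (\ref{open}) holds on a neighborhood. We fix a control vector in this neighborhood.

\medskip
\emph{The set $P_0$.} A point of $P$ is a triple $(u,z,T)$ such that $u$ has period $2T$ and $\alpha(u,2T)\in\Z$. This integer is locally constant on $P$ and is invariant under $J$. Define
\[
P_0:=\{(u,z,T)\in P:\ \alpha(u,2T)=2,\ T\in I\}.
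\]
Let $(u,z,T)\in P$ with $T\in I$. Suppose that $T\in\partial I$, or that $\hat u_k=0$ for all $k\in E$. Then only frequencies in $\Lambda$ contribute to the sum in Lemma \ref{parseval}. Since $|\hat u_0|\leq\kappa$ and $\sum|\hat u_k|^2\leq\kappa^2$, we get
\[
\alpha(u,2T)\leq14\,\varepsilon\,(\kappa+\kappa^2)<2.
\]
Consequently, every point of $P_0$ satisfies
\[
T\in\inner I\qquad\text{and}\qquad\hat u_E:=(\hat u_2,\hat u_4,\dots,\hat u_{2j})\neq0.
\]
In particular, the $J$-invariant set $P_0$ is open and closed in $P$.

\medskip
\emph{The map $\mu$.} Define $\mu:P_0\to S^{n-1}\times\T$ by
\[
\mu(u,z,T):=\left(\frac{\hat u_E}{|\hat u_E|},\ z+\frac{\alpha(u,T)-1}2\right).
\]
It is continuous, because $\hat u_k$ and $\alpha$ are continuous in $(u,T)$. The involution $J$ multiplies $\hat u_k$ by $(-1)^k$, so it preserves the first component. Since $\alpha(u,T)+\alpha(\theta_Tu,T)=2$ on $P_0$, the second component of $\mu\circ J$ is
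\[
z+\alpha(u,T)+\frac{\alpha(\theta_Tu,T)-1}2=z+\frac{\alpha(u,T)-1}2.
\]
Therefore $\mu\circ J=\mu$.

\medskip
\emph{The map $\iota$.} For $\zeta\in S^{n-1}$ put
\[
u_\zeta(t)=2s(\zeta)\operatorname{Re}\sum_{l=1}^j\zeta_l\rme^{\rmi lt},\qquad s(\zeta)=\Big(4\pi\sum_{l=1}^jr(l)|\zeta_l|^2\Big)^{-1/2}.
\]
By (\ref{open}), $|u_\zeta(t)|\leq2s(\zeta)\sqrt j\leq\sqrt{j/(\pi r_*)}$, so $u_\zeta\in\UC$. This control is nonconstant and has period $2\pi$, and Lemma \ref{parseval} gives $\alpha(u_\zeta,2\pi)=1$.

Hence $\iota(\zeta,z):=(u_\zeta,z)$ is a continuous family of nonfixed points of period $2\pi$, and $(u_\zeta,z,2\pi)\in P_0$. For $u=u_\zeta$ and $T=2\pi$ we have $\hat u_E=s(\zeta)\zeta$. Thus $\mu(u_\zeta,z,2\pi)=(\zeta,z)$.

Proposition \ref{loops} now gives $\delta(\Sigma_G)\geq\dim N=n$.
\end{proof}

The next result shows that the same group and drift also carry systems whose hyperbolic variables can all be removed. The equivalence reparametrizes the control function.

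\begin{proposition}\label{flexible}
Fix $n$, $\gamma$ and $\Omega$, and let $(b,c)$ range over a bounded set of vectors with nonzero coordinates. There is $w_0>0$ such that, for $|w|>w_0$, the flow $\Phi$ of {\rm(\ref{single})} is topologically equivalent to the control flow $\Psi$ of the LCS
\[
\dot z=wv,\qquad z\in\T,\quad v\in\Omega.
\]
In particular, $\delta(\Sigma_G)=1$. If in addition $\beta(c,A_-^{-1}b)=0$, the two flows are conjugate.
\end{proposition}

\begin{proof}
Let $D\subset\C^j$ be a closed ball about $0$ whose radius exceeds $\kappa|b|/\gamma$ for all $b$ considered, where $\kappa=\max_{u\in\Omega}|u|$. For the real inner product we have $\langle x,A_-x\rangle=-\gamma|x|^2$. So $D$ contains every $x_u(t)$, and the fields $A_-x+bv$ with $v\in\Omega$ point into $D$ along its boundary. Put
\[
g(x)=1+\frac{\beta(c,x)}w,\qquad F(x,v)=\frac{A_-x+bv}{g(x)}.
\]
As $|w|\to\infty$, $g$ tends to $1$ in $C^1(D)$, uniformly in $c$. For large $|w|$ we therefore have $\frac12\leq g\leq\frac32$ on $D$, and
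\[
\langle x-x',F(x,v)-F(x',v)\rangle\leq-\tfrac\gamma2|x-x'|^2\qquad(x,x'\in D,\ v\in\Omega).
\]
It follows that, for each $v\in\UC$, the equation $dx/ds=F(x,v(s))$ has exactly one solution $\tilde x_v:\R\to D$. Existence comes from the positive invariance and compactness of $D$, and uniqueness from the last inequality.

For $u\in\UC$ define
\[
s_u(t)=\int_0^tg(x_u(\tau))\,d\tau\qquad\text{and}\qquad\Theta u=u\circ s_u^{-1}\in\UC.
\]
Then $x_u\circ s_u^{-1}=\tilde x_{\Theta u}$. Conversely, given $v\in\UC$, put $t_v(s)=\int_0^sd\tau/g(\tilde x_v(\tau))$ and $u=v\circ t_v^{-1}$. Then $\tilde x_v\circ t_v^{-1}$ is a bounded solution of $\dot x=A_-x+bu$, so it equals $x_u$. The two constructions are mutually inverse, and $\Theta$ is a bijection of $\UC$.

If $u_i\to u$, then $s_{u_i}\to s_u$ in $C^1$ on compact intervals. For a continuous function $\psi$ with compact support, this gives
\[
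\int(\Theta u_i)\,\psi=\int u_i\,(\psi\circ s_{u_i})\,\dot s_{u_i}\ \longrightarrow\ \int u\,(\psi\circ s_u)\,\dot s_u=\int(\Theta u)\,\psi.
\]
So $\Theta$ is continuous, and hence a homeomorphism. By construction,
\[
\Theta(\theta_tu)=\theta_{s_u(t)}\Theta u\qquad\text{and}\qquad\alpha(u,t)=w\int_0^{s_u(t)}(\Theta u)(s)\,ds.
\]
Thus $h(u,z)=(\Theta u,z)$ satisfies $h(\Phi_t(u,z))=\Psi_{s_u(t)}h(u,z)$, and it is a topological equivalence. There is no model of dimension zero, since the components of its lift would be contractible. Hence $\delta(\Sigma_G)=1$.

Finally, assume that $\beta(c,A_-^{-1}b)=0$. Then $\beta(c,x_u)$ is the time derivative of $\beta(c,A_-^{-1}x_u)$, so
\[
s_u(t)=t+\lambda(\theta_tu)-\lambda(u),\qquad\text{where }\lambda(u)=\beta(c,A_-^{-1}x_u(0))/w.
\]
The continuous map $h_1(u,z)=\Psi_{-\lambda(u)}h(u,z)$ satisfies $h_1\circ\Phi_t=\Psi_t\circ h_1$, and it induces the same bijection of orbits as $h$. It remains to show that $h_1$ is injective on each orbit. Let $\xi=(u,z)$ and $h_1(\Phi_t\xi)=h_1(\xi)$. Then $\Psi_th(\xi)=h(\xi)$. Writing $t=s_u(t')$, we get $\Phi_{t'}\xi=\xi$. This forces $s_u(t')=t'$, so $\Phi_t\xi=\xi$. Therefore $h_1$ is a conjugacy.
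\end{proof}

\subsection{Consequences for the reduction to the central subgroup}

We can now describe the role of the subgroup hypothesis in Theorem \ref{source}(2).

\begin{corollary}
Among the one-input LCSs that satisfy {\rm(H)} and have $G^0\cong\T$, the following hold.
\begin{enumerate}
\item The number $\delta(\Sigma_G)$ is unbounded. So without its subgroup hypothesis Theorem \ref{source}(2) fails, even if one asks only for a model whose dimension is bounded in terms of $\dim G^0$ and $m$.
\item There are systems for which $G^{+,-}$ is not a subgroup, and yet the control flow on $L(\overline\CC)$ is conjugate to that of an LCS on $G^0$.
\item For every even $n\geq2$, there are two systems with the same group, drift and control range, whose control vectors differ by a central element of $\fg$, and such that $\delta\geq n$ for one and $\delta=1$ for the other.
\end{enumerate}
\end{corollary}

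\begin{proof}
The first item follows from Theorem \ref{one}.

For the second, apply Proposition \ref{flexible} with $c=(1,\dots,1)$ and $b=\rmi A_-c$, so that $\beta(c,A_-^{-1}b)=0$. The set $G^{+,-}$ is not a subgroup, because it meets $G^0$ only at $e$, while the commutators of elements of $G^+$ and $G^-$ fill $G^0$.

For the third, take $b=c=(1,\dots,1)$ and $\gamma$ small, and compare $w=0$ with a large value of $w$.
\end{proof}

\begin{remark}
When $G^0$ is trivial we have $\delta=0$, in agreement with the hyperbolic case treated in \cite{Ka}. A single circle in $G^0$ is thus enough to make $\delta$ unbounded, although the space $L(\overline\CC)$ remains $\UC\times\T$. With one input, Theorem \ref{sharp} gives the exact value $\delta=2$ on an open set of systems on a three-dimensional group. For the systems of Theorem \ref{one}, we do not know whether $\delta$ equals $n$ or $n+1$.
\end{remark}

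\begin{thebibliography}{99}

\bibitem{AKV} A. Akopyan, R. Karasev and A. Volovikov, \emph{Borsuk--Ulam type theorems for metric spaces}, arXiv:1209.1249.

\bibitem{Au} G. Aumann, \emph{\"Uber R\"aume mit Mittelbildungen}, Math. Ann. 119 (1944), 210--215.

\bibitem{AD} V. Ayala and A. Da Silva, \emph{On the structural properties of the bounded control set of a linear control system}, arXiv:2002.00436.

\bibitem{ADper} V. Ayala and A. Da Silva, \emph{Central periodic points of linear systems}, arXiv:2001.09539.

\bibitem{Bo} R. Bott, \emph{On the iteration of closed geodesics and the Sturm intersection theory}, Comm. Pure Appl. Math. 9 (1956), 171--206.

\bibitem{CK} F. Colonius and W. Kliemann, \emph{The Dynamics of Control}, Birkh\"auser, 2000.

\bibitem{CS} F. Colonius and A. J. Santana, \emph{Topological conjugacy for affine-linear flows and control systems}, Commun. Pure Appl. Anal. 10 (2011), 847--857.

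\bibitem{CF} P. E. Conner and E. E. Floyd, \emph{Differentiable Periodic Maps}, Springer, 1964.

\bibitem{DSsolv} A. Da Silva, \emph{Controllability of linear systems on solvable Lie groups}, arXiv:1411.5979.

\bibitem{DSchain} A. Da Silva, \emph{The chain control set of a linear control system}, arXiv:2306.12936.

\bibitem{DSopen} A. Da Silva, \emph{Open reachable sets and control sets for linear control systems on Lie groups}, arXiv:2612.26591.

\bibitem{ADZ} A. Da Silva, V. Ayala and G. Zsigmond, \emph{Control sets of linear systems on Lie groups}, arXiv:1412.3179.

\bibitem{DSS} A. Da Silva, A. J. Santana and S. N. Stelmastchuk, \emph{Topological conjugacy of linear systems on Lie groups}, arXiv:1602.08468.

\bibitem{Ka} C. Kawan, \emph{On the structure of uniformly hyperbolic chain control sets}, Systems Control Lett. 90 (2016), 71--75.

\bibitem{NS} V. V. Nemytskii and V. V. Stepanov, \emph{Qualitative Theory of Differential Equations}, Princeton University Press, 1960.

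\bibitem{Sp} E. H. Spanier, \emph{Algebraic Topology}, McGraw-Hill, 1966.

\bibitem{Su} H. J. Sussmann, \emph{Existence and uniqueness of minimal realizations of nonlinear systems}, Math. Systems Theory 10 (1977), 263--284.

\end{thebibliography}

\end{document}
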